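# Coprime Exponents in the Comparison of Regular Splittings of Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A=M_1-N_1=M_2-N_2$ be regular splittings of an $n\times n$ matrix with $A^{-1}\ge0$. If the Csordas–Varga inequality $(A^{-1}N_2)^jA^{-1}\ge(A^{-1}N_1)^jA^{-1}$ holds for two coprime exponents $2\le m<k$, then it holds for all $j\ge(m-1)(k-1)$. We show that this threshold is best possible when $n\ge m$. For each fixed $n\ge3$, however, the best threshold is, up to factors depending only on $n$,
$$k+m\max_i\frac{\log q_{i+1}}{q_i},$$
where the $q_i$ are the denominators of the convergents of $k/m$. Its order is thus $k\log k$ for consecutive integers and $k$ for consecutive Fibonacci numbers.

*Subject Classification.* AMS: 65F10, 15B48, 11D07.

## § 1. Introduction

Csordas and Varga [3] unified the comparison theorems of Varga and Woźnicki for regular splittings by means of a sequence of matrix inequalities, one for each positive integer. They noted that if the inequalities hold for two coprime exponents, then they hold for all sufficiently large exponents. We ask how large is large enough, for matrices of a given order. Theorems 2 and 3 answer this, up to factors depending on the order, for every order $n\ge3$ and every pair of exponents.

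The earlier results are collected in this section. The new ones are stated and discussed in § 2 and proved in § 3.

All matrices are real, inequalities between them are entrywise, and $\rho$ denotes the spectral radius. A splitting $A=M-N$ is *regular* if $M$ is nonsingular, $M^{-1}\ge0$ and $N\ge0$. For two regular splittings $A=M_1-N_1=M_2-N_2$ with $A^{-1}\ge0$, set
$$S:=\{j\ge1:\ (A^{-1}N_2)^jA^{-1}\ge(A^{-1}N_1)^jA^{-1}\}.\tag{1.1}$$

**Theorem A** ([3]). *The set $S$ is closed under addition. If $S\neq\emptyset$, then $\rho(M_2^{-1}N_2)\ge\rho(M_1^{-1}N_1)$. This inequality is strict if $A^{-1}>0$ and, for some $j$, the inequality in* (1.1) *is strict in every entry.*

Let $c(S)$ be the least positive integer such that $S$ contains every $j\ge c(S)$. If $S$ contains coprime integers $2\le m<k$, then Sylvester's classical theorem on sums of $m$'s and $k$'s gives
$$c(S)\le(m-1)(k-1).\tag{1.2}$$

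The comparison theory has since been extended to wider classes of splittings and to general cones (cf. [7, 8, 10]), but we know of no improvement of (1.2). The closest work concerns exponents attached to a single matrix $X$. For rational $X$, D'Costa, Ouaknine and Worrell [5] showed that $\{j:X^j\ge0\}$ is computable, and D'Costa [4] obtains a threshold for eventual nonnegativity by applying Sylvester's bound to two coprime exponents. Chhabra, Garcia and O'Neill [2] realized every numerical semigroup as $\{j:X^j\text{ is integral}\}$ by a weighted cycle, which we borrow for Proposition 1.

We shall also use a theorem of Dmitriev and Dynkin.

**Theorem B** ([6]). *If $P\ge0$ has order $n\ge3$, then each eigenvalue $w$ of $P$ satisfies $\operatorname{Re}w+|\operatorname{Im}w|\tan(\pi/n)\le\rho(P)$.*

## § 2. Statements of New Results

It was asked in [3] whether $S$ can have gaps when $A^{-1}>0$ and $\rho(M_2^{-1}N_2)>\rho(M_1^{-1}N_1)$. It can. Take
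$$A=\begin{bmatrix}5&-1\\-1&5\end{bmatrix},\qquad N_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad N_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Both splittings are regular, and the spectral radii are $5/29$ and $1/5$. Only the $(1,1)$ entry can violate (1.1), and $j\in S$ exactly when $3\cdot6^j+2(-4)^j\ge5^{j+1}$. Hence $S=\{2,4,5,6,\dots\}$.

To measure how long gaps can persist, let $2\le m<k$ be coprime from now on, and define
$$\kappa_n(m,k):=\max c(S).\tag{2.1}$$
The maximum is over all $n\times n$ matrices $A$ with $A^{-1}\ge0$ and all pairs of regular splittings for which $m,k\in S$. For large orders, (1.2) cannot be improved.

**Proposition 1.** *If $n\ge m$, then $\kappa_n(m,k)=(m-1)(k-1)$.*

For a fixed order the situation is different. With $\|x\|$ the distance from $x$ to the nearest integer, put
$$\beta=\beta(m,k):=\max_{1\le q\le m/2}\ \frac1q\log\frac1{\|qk/m\|},\tag{2.2}$$
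where $q$ runs over the integers. Then $\log2\le\beta\le\log m$. Our main result is

**Theorem 2.** *For each $n$ there is a constant $C(n)$ such that, with $g:=\gcd(m,\operatorname{lcm}(1,\dots,n))$,*
$$\kappa_n(m,k)\le(2g-1)k+C(n)\,m\bigl(\beta+\log(k/m)\bigr).\tag{2.3}$$

The quantity $\beta$ is needed as soon as $n=3$.

**Theorem 3.** *For every $n\ge3$,*
$$\kappa_n(m,k)\ge k-1+m\max\{0,\ \beta/14-2\}.\tag{2.4}$$

In the examples proving Proposition 1 and Theorem 3, $A$ is a tridiagonal Stieltjes matrix, $A^{-1}>0$, and $\rho(M_2^{-1}N_2)>\rho(M_1^{-1}N_1)$. Combining the two theorems gives

**Corollary 4.** *For each $n\ge3$ there is a constant $C'(n)$ such that, for all coprime $2\le m<k$,*
$$\tfrac1{44}(k+m\beta)\le\kappa_n(m,k)\le C'(n)(k+m\beta).\tag{2.5}$$

To interpret $\beta$, expand $k/m$ as a continued fraction whose last partial quotient is at least 2. Let $q_0=1,q_1,\dots,q_r=m$ be the denominators of its convergents. The standard inequalities $\|q_ik/m\|\le1/q_{i+1}$, and $\|qk/m\|\ge1/(2q_{i+1})$ for $1\le q<q_{i+1}$, give
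$$0\le\beta-\max_{i<r}\frac{\log q_{i+1}}{q_i}\le\log2.\tag{2.6}$$
The quotients in (2.6) are the terms of the Brjuno sum from the theory of small divisors. For fixed $n\ge3$, it follows that $\kappa_n(m,m+1)$ has exact order $m\log m$. For consecutive Fibonacci numbers, $\kappa_n(m,k)$ has exact order $m$. The bound (1.2) is quadratic in both cases.

The coefficient of $k$ in (2.3) also shows that the hypothesis of Proposition 1 can be exact.

**Corollary 5.** i) *Let $m$ be a power of an odd prime. For all sufficiently large $k$ coprime to $m$, we have $\kappa_n(m,k)=(m-1)(k-1)$ if and only if $n\ge m$.*

ii) *If $n\ge3$ and all prime factors of $m$ exceed $n$, then $k-1\le\kappa_n(m,k)\le k+C(n)\,m\log k$.*

Thus, for a prime $m\ge5$, the limit of $\kappa_n(m,k)/k$ as $k\to\infty$ is $1$ for $3\le n<m$, and it jumps to $m-1$ at $n=m$.

The term $m\beta$ comes from nonreal eigenvalues.

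**Proposition 6.** *Let $A$ have order $n$, let $m,k\in S$, and suppose that $A^{-1}N_1$ and $A^{-1}N_2$ have only real eigenvalues. Then $c(S)\le C''(n)\,k$, where $C''(n)$ depends only on $n$.*

This applies when $n=2$. It also applies when $A$ is symmetric positive definite and $N_1,N_2$ are symmetric.

The bound (2.3) has a counterpart for the iterations themselves. Its proof covers every set $\{j\ge1:BQ^j\ge P^jB\}$ formed from $n\times n$ matrices with $P,Q\ge0$. Choose $B=A^{-1}$, $P=M_1^{-1}N_1$ and $Q=N_2M_2^{-1}$. The condition becomes $(M_2^{-1}N_2)^jA^{-1}\ge(M_1^{-1}N_1)^jA^{-1}$. It says that, after $j$ steps from the zero vector, the error of the first iteration for $A\mathbf x=\mathbf b$ is componentwise no larger than that of the second, for every $\mathbf b\ge0$. If this holds after $m$ steps and after $k$ steps, it therefore holds at every step beyond the right side of (2.3).

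We have not determined how the best constants depend on $n$, or the best coefficient of $k$ in (2.3) for general $g$.

## § 3. Proofs

We begin with the lower bounds, for which the following reduction is convenient.

**Lemma 7.** *Let $X_1,X_2\ge0$ be square matrices of the same order, at most $n$. If $X_2^m\ge X_1^m$, $X_2^k\ge X_1^k$ and $X_2^j\not\ge X_1^j$, then $\kappa_n(m,k)>j$.*

*Proof.* Border both matrices with zeros to order $n$, and add a small positive number to every entry of $X_2$. The inequalities at $m$ and $k$ become strict in every entry, and the one at $j$ still fails.

Let $A=I+\varepsilon\operatorname{tridiag}(-1,2,-1)$ with $\varepsilon>0$. This is an irreducible Stieltjes matrix, so $A^{-1}>0$. For small $\varepsilon$, the three relations persist when the powers $X_i^s$ are replaced by $(A^{-1}X_i)^sA^{-1}$. They are unaffected when each $X_i$ is then replaced by $N_i:=\varepsilon'X_i$ with $\varepsilon'>0$. For small $\varepsilon'$, the matrices $M_i:=A+N_i$ have positive inverses, so both splittings are regular. By Theorem A, we also have $\rho(M_2^{-1}N_2)>\rho(M_1^{-1}N_1)$. □

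Write $\Sigma:=\{am+bk:\ a,b=0,1,2,\dots\}$.

*Proof of Proposition 1.* We adapt the weighted cycle of [2]. For $x\in\mathbb Z/m\mathbb Z$, let $w(x)$ be the least element of $\Sigma$ in the class $x$. Define $m\times m$ matrices whose only nonzero entries are
$$(X_1)_{x,x+1}=1,\qquad (X_2)_{x,x+1}=2^{1+w(x)-w(x+1)}.$$
Then $X_2^j\ge X_1^j$ if and only if $w(x+j)\le w(x)+j$ for all $x$. This holds if $j\in\Sigma$, and otherwise it fails at $x=0$. Since $mk-m-k\notin\Sigma$, Lemma 7 and (1.2) give the result. □

*Proof of Theorem 3.* Let $\eta=e^{2\pi\mathrm i/3}$. For real $a$ and complex $z$, let $Y(a,z)$ be the $3\times3$ circulant with entries
$$Y(a,z)_{xy}=\tfrac13\bigl(a+2\operatorname{Re}(z\eta^{x-y})\bigr).$$
Then $Y(a,z)Y(a',z')=Y(aa',zz')$, and $Y(a,z)\ge0$ if $a\ge2|z|$. For $\theta\ge0$ we have $\operatorname{Re}(e^{\mathrm i\theta}\eta^{x-y})\ge-\frac12-\theta$, so
$$Y(a,\lambda e^{\mathrm i\theta})\ge0\qquad\text{if } a\ge1\text{ and }0\le\lambda\le e^{-2\theta}.\tag{3.1}$$

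Take $1\le q\le m/2$, $\theta=2\pi q/m$ and $0<\lambda\le e^{-2\theta}$. Set
$$\varepsilon=4\pi\|qk/m\|\lambda^k,\quad a=(1+\varepsilon)^{1/k},\quad X_1=Y(1,\lambda),\quad X_2=Y(a,\lambda e^{\mathrm i\theta}).$$
Both matrices are nonnegative, and
$$X_2^j-X_1^j=Y\bigl(a^j-1,\ \lambda^j(e^{\mathrm ij\theta}-1)\bigr).$$
This is nonnegative for $j=m$, and also for $j=k$ because $|e^{\mathrm ik\theta}-1|\le2\pi\|qk/m\|$. Its diagonal entries are negative if
$$a^j-1<2\lambda^j(1-\cos j\theta).\tag{3.2}$$

First take $q=1$, and choose $j\in\{k-2,k-1\}$ not divisible by $m$. As $a^j-1\le\varepsilon=O(\lambda^k)$, (3.2) holds for small $\lambda$. Lemma 7 gives $\kappa_n(m,k)\ge k-1$, which is (2.4) when $\beta\le28$.

Now let $\beta>28$. Let $q$ attain the maximum in (2.2), and take $\lambda=e^{-2\theta}$. If $j=k+u$ with $0<u\le m(\beta-3)/14$, then $j/k\le e^{qu/m}$, and so
$$\frac{\varepsilon j}{k}\lambda^{-j}\le4\pi\exp\Bigl(-q\beta+(1+4\pi)\frac{qu}m\Bigr)\le4\pi e^{-3}<1.$$
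Hence $a^j-1\le e^{\varepsilon j/k}-1\le2\varepsilon j/k<2\lambda^j$, and (3.2) holds whenever $\cos j\theta\le0$. The real solutions $j$ of the last inequality form closed intervals of length $m/(2q)\ge1$, repeated with period $m/q$. Every closed interval of length $3m/2$ therefore contains an integer solution. We may thus choose $u\ge m(\beta-3)/14-3m/2$, and Lemma 7 gives (2.4). □

We turn to the upper bound. Put
$$L:=\operatorname{lcm}(1,\dots,n),\qquad \Delta f(t):=f(t+L)-f(t).$$
The letter $C$ denotes positive constants that depend only on $n$ and may change from one occurrence to the next.

The next lemma is a quantitative relative of Berstel's theorem [1] on the dominant roots of the sequences $(P^t)_{xy}$. Its essential feature is that the estimates are entrywise and uniform in $P$. The contour integral at the end of the proof is of the kind used for Ritt operators (cf. [9]).

**Lemma 8.** *Let $P\ge0$ have order $n$, and fix indices $x,y$. For $t\ge n$, the entry $(P^t)_{xy}$ is a sum of at most $n$ terms $\rho^t\phi(t)$, with $\rho>0$ and $\phi\ge0$, each of which satisfies*
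$$\phi(t)\le C\phi(t'),\qquad \phi(t')\le C(t'/t)^{2n}\phi(t),\tag{3.3}$$
$$|\Delta^i\phi(t)|\le C\,i!\,(C/t)^i\phi(t),\tag{3.4}$$
*whenever $t'\ge t\ge2nL$, $t'\equiv t\pmod L$ and $i\ge0$.*

*Proof.* If $\rho(P)=0$, then $P^t=0$ for $t\ge n$. Otherwise, scale $P$ so that $\rho(P)=1$.

i) *The decomposition.* Some irreducible principal submatrix of $P$ is diagonally similar to a stochastic matrix. Let $v$ be a state of stationary probability at least $1/n$, and run the Markov chain from its stationary distribution. Fix $b\ge1$. The events that the chain is at $v$ at the times $0,b,\dots,nb$ have probabilities summing to at least $1+1/n$. By Bonferroni's inequality, two of them occur together with probability at least $n^{-3}$. Thus $(P^{lb})_{vv}\ge n^{-3}$ for some $1\le l\le n$. Since $l$ divides $L$,
$$(P^{Lb})_{vv}\ge n^{-3L}\qquad\text{for all } b\ge0.$$

Let $P'$ be $P$ with row and column $v$ replaced by zeros, and put $\phi(t)=(P^t-P'^{\,t})_{xy}$. For $t\ge1$, this is the total weight of the walks of length $t$ from $x$ to $y$ that visit $v$. Inserting a closed walk of length $Lb$ at the first visit to $v$ gives
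$$\phi(t+Lb)\ge n^{-3L}\phi(t),\tag{3.5}$$
which also holds for $t=0$. It suffices to prove (3.3) and (3.4) for this $\phi$. Indeed, we may then repeat the construction with $P'$, and after at most $n$ steps a nilpotent matrix remains.

ii) *Growth.* Write $t=r+LT$ with $0\le r<L$ and $T\ge2n$, and set $u(\tau)=\phi(r+L\tau)$. Let $w_1,\dots,w_{2n}$ be the eigenvalues of $P^L$ and $P'^{\,L}$. They lie in the closed unit disc. By the Cayley–Hamilton theorem, each subsequence $l\mapsto u(\tau_0+bl)$ satisfies the recurrence of order $2n$ with roots $w_i^b$. Solving the first-order factors of this recurrence in turn bounds the $l$-th term by $C(1+l)^{2n}$ times the largest of the first $2n$ terms.

Take $b=\lfloor T/(2n)\rfloor$ and $0\le\tau_0<b$. By (3.5), the first $2n$ terms are at most $Cu(T)$. Hence
$$u(\tau)\le C(1+\tau/T)^{2n}u(T)\qquad(\tau\ge0).\tag{3.6}$$
Now (3.5) and (3.6) give (3.3).

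iii) *The roots.* There is $K=K(n)\ge1$ such that
$$|1-w_i|\le K(1-|w_i|).\tag{3.7}$$
To see this, consider the $L$-th powers $w$ of the eigenvalues of all nonnegative matrices of order $n$ with spectral radius at most 1. Scaling irreducible blocks shows that substochastic matrices give the same set, which is therefore compact. By the Perron–Frobenius theorem, it meets the unit circle only at 1. Theorem B, after bordering with zeros if $n<3$, gives $|1-w|\le C(1-\operatorname{Re}w)$. Near 1, (3.7) then follows from
$$1-|w|^2=2(1-\operatorname{Re}w)-|1-w|^2.$$
Away from 1 it follows by compactness.

iv) *Differences.* We have
$$U(\xi):=\sum_{\tau\ge0}u(\tau)\xi^{-\tau-1}=\frac{V(\xi)}{\prod_i(\xi-w_i)},\qquad\deg V<2n.$$
Let $\gamma$ be the boundary of the union of the convex sets $\{|1-\xi|\le2K(1-|\xi|)\}$ and $\{|1-\xi|\le1/T\}$. It encloses all the $w_i$. For $\xi\in\gamma$, put $d=|1-\xi|$. Then $1/T\le d\le2$ and $1-|\xi|\le d/(2K)$. By (3.7),
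$$d\le|\xi-w_i|+K(1-|w_i|)\le(K+1)|\xi-w_i|+d/2,$$
so $d\le C|\xi-w_i|$.

The real points $\xi_l=1+ld$, $1\le l\le2n$, therefore satisfy $|\xi_l-w_i|\le C|\xi-w_i|$. The Lagrange basis polynomials for these points are bounded by $C$ at $\xi$. Interpolating $V$ and using (3.6), we obtain
$$|U(\xi)|\le C\max_lU(\xi_l)=C\,U(1+d)\le Cu(T)/d.$$

On $\gamma$ we also have $|\xi|^T\le Ce^{-Td/(2K)}$ and $d^ie^{-Td/(4K)}\le i!\,(4K/T)^i$. Consequently
$$|\Delta^i\phi(t)|=\Bigl|\frac1{2\pi}\oint_\gamma\xi^T(\xi-1)^iU(\xi)\,\mathrm d\xi\Bigr|\le C\,i!\Bigl(\frac{4K}T\Bigr)^iu(T)\oint_\gamma\frac{e^{-T|1-\xi|/(4K)}}{|1-\xi|}\,|\mathrm d\xi|.$$
By convexity, the part of $\gamma$ within distance $\delta$ of 1 has length at most $4\pi\delta$. Summing over the ranges $2^l\le T|1-\xi|<2^{l+1}$, $l\ge0$, shows that the last integral is at most $C$. As $t\le2LT$, this proves (3.4). □

**Lemma 9.** *There is $C_0=C_0(n)$ with the following property. Let $P,Q,D\ge0$ have order $n$, and let $f(t)=(P^tDQ^{R-t})_{xy}$ for $0\le t\le R$. Suppose that $W\ge2nL$, $i\ge0$, $t_-\equiv t\equiv t_+\pmod L$, and*
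$$W\le t_-\le t-W,\qquad t+Li+W\le t_+\le R-W.$$
*Then*
$$|\Delta^if(t)|\le C(R/W)^{2n}\,i!\,(C_0/W)^i\bigl(f(t_-)+f(t_+)\bigr).\tag{3.8}$$

*Proof.* By Lemma 8, on $[W,R-W]$ the sequence $f$ is a nonnegative linear combination of products $\theta^t\phi(t)\tilde\phi(R-t)$, where $\theta>0$ and $\phi,\tilde\phi$ satisfy (3.3) and (3.4). It suffices to treat one product. The reflection $t\mapsto R-t$ allows us to assume $\theta\le1$.

The discrete Leibniz formula bounds the $i$-th difference of the product by
$$\sum_{a+b+c=i}\frac{i!}{a!\,b!\,c!}\,(1-\theta^L)^a\theta^t\,|\Delta^b\phi(t+La)|\,|(\Delta^c\tilde\phi)(R-t-Li)|.$$
Here
$$(1-\theta^L)^a\theta^t\le\bigl(L\log(1/\theta)\bigr)^a\theta^W\theta^{t_-}\le a!\,(L/W)^a\theta^{t_-}.$$
By Lemma 8, the other two factors are at most $C(R/W)^{2n}b!\,(C/W)^b\phi(t_-)$ and $C\,c!\,(C/W)^c\tilde\phi(R-t_-)$. There are at most $3^i$ summands, and (3.8) follows. □

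*Proof of Theorem 2.* Put $B=A^{-1}$, $P=BN_1$, $Q=N_2B$ and $D_s=BQ^s-P^sB$. Then $S=\{s\ge1:D_s\ge0\}$ and $D_{s+s'}=D_sQ^{s'}+P^sD_{s'}$. We use only that $P,Q,D_m,D_k\ge0$.

Fix an integer $C_1\ge\max\{eC_0,(n^2+2)L\}$, and let $C_2=C_2(n)\ge2$ be a constant to be chosen later. Set
$$h=\bigl\lceil\beta+C_2(1+\log(k/m))\bigr\rceil,\quad W=C_1mh,\quad G=(g-1)k,\quad T=G+3W.$$
We shall prove that $D_j\ge0$ for
$$J\le j<J+m,\qquad\text{where }J:=(2g-1)k+8W.$$
Since $m\in S$, this gives $c(S)\le J$, and (2.3) follows because $\beta\ge\log2$.

Fix such a $j$ and indices $x,y$, and define
$$\psi(t)=(P^tBQ^{j-t})_{xy}\qquad(0\le t\le j).$$
We must show that $\psi(0)\ge\psi(j)$. For $s\in\{m,k\}$,
$$f_s(t):=\psi(t)-\psi(t+s)=(P^tD_sQ^{j-s-t})_{xy}\ge0,$$
and hence
$$\psi(t)\ge\psi(t')\qquad\text{if } t'-t\in\Sigma.\tag{3.9}$$
The plan is to pass from $0$ to $j$ by (3.9), with one additional change of residue class modulo $m$. We show that this change costs no more than is gained in one well-chosen step of length $m$ or $k$.

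i) *The available gain.* The numbers $0,k,\dots,(g-1)k$ represent all classes modulo $g=\gcd(m,L)$. By the Chinese remainder theorem, any $Lm$ consecutive integers not less than $G$ therefore include elements of $\Sigma$ in every class modulo $L$.

Put $d_m=k$ and $d_k=0$. Call $t$ a *left anchor* for $s$ if
$$T-2W\le t\le T-W,\qquad t\in\Sigma,$$
and a *right anchor* for $s$ if
$$T+d_s+2W\le t\le T+d_s+3W,\qquad j-s-t\in\Sigma.$$
In the first range $t\ge G+W$, and in the second $j-s-t\ge G+W$. Thus anchors of both kinds occur in every class modulo $L$. Let $E$ be the largest value of $f_s(t)$, over $s\in\{m,k\}$ and all anchors $t$ for $s$.

For a polynomial $p=\sum p_tz^t$, write $|p|_1=\sum|p_t|$ and $\langle p,f\rangle=\sum p_tf(T+t)$. Then $\langle(1-z^s)p,\psi\rangle=\langle p,f_s\rangle$. Since $j/W\le2Lk/m+9$, Lemma 9 gives a number $\Lambda\le C(k/m)^{2n}$ such that
$$|\langle(1-z^L)^ip,f_s\rangle|\le\Lambda E\,i!\,(C_0/W)^i|p|_1\qquad\text{if } Li+\deg p\le d_s+W.\tag{3.10}$$
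Here and below, the constants $C$ do not depend on $C_2$.

ii) *Averages over residue classes.* For $\zeta^m=1$, put
$$F_\zeta(z)=\frac1m\sum_{t=0}^{m-1}(z/\zeta)^t,\qquad\text{and let}\qquad\mu(z)=\sum_t\mu_tz^t:=F_1(z)F_1(z^L)^h.$$
The polynomial $\mu$ has degree at most $W$. Its coefficients are nonnegative, and they sum to $1/m$ on each class modulo $m$. For $T'\in\{T,T+k\}$, the number
$$\bar\psi(T',r):=m\sum_{T'+t\equiv r\ (\mathrm{mod}\ m)}\mu_t\,\psi(T'+t)$$
is therefore an average of $\psi$ over the points of $[T',T'+W]$ in the class $r$. We claim that
$$|\bar\psi(T',r)-\bar\psi(T',r')|\le E\qquad\text{if } r\equiv r'\pmod g.\tag{3.11}$$

By Fourier inversion,
$$\bar\psi(T',r)=\sum_{\zeta^m=1}\zeta^{r-T'}Z_\zeta(T'),\qquad Z_\zeta(T'):=\langle z^{T'-T}\mu(z/\zeta),\psi\rangle.$$
If $\zeta^L=1$, then $\zeta^g=1$, so this term cancels in (3.11).

iii) *The remaining Fourier coefficients.* Fix $\zeta$ with $\omega:=\zeta^L\ne1$, and write $\omega=e^{\pm2\pi\mathrm iq/m}$ with $1\le q\le m/2$. Set
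$$\ell=L\Bigl\lfloor\frac m{2q}\Bigr\rfloor,\qquad\sigma(z)=F_\omega(z^L),\qquad\nu(z)=\frac{1-z^\ell}{1-\zeta^\ell}.$$
Then $\mu(z/\zeta)=F_\zeta\sigma^h$ and $\operatorname{Re}\zeta^\ell\le0$. Also $\nu(\zeta)=1$ and $|\nu|_1\le2$.

Both $\sigma$ and $\nu$ are divisible by $1-z^L$, with quotients of norm at most $m/(2q)$. This is clear for $\nu$. For $\sigma$, the quotient has fewer than $m$ nonzero coefficients, each of modulus at most $2/(m|1-\omega|)$, and $|1-\omega|\ge4q/m$.

For $0\le i\le qh$, the polynomial $\sigma^h\nu^i$ has degree at most $2Lmh$, and $(h+i)!\le2^{h+i}h^h(qh)^i$. Hence (3.10) and the choice of $C_1$ give
$$|\langle\sigma^h\nu^ip,f_s\rangle|\le\varepsilon_q\,e^{-i}|p|_1,\qquad\varepsilon_q:=\Lambda E\,(eq)^{-h},\tag{3.12}$$
whenever $\deg p\le d_s+n^2Lm$.

Next, $(1-z/\zeta)F_\zeta=(1-z^m)/m$. If $p(\zeta)=0$, division of $p$ by $1-z/\zeta$ therefore gives
$$pF_\zeta=(1-z^m)\tilde p,\qquad\deg\tilde p<\deg p,\qquad|\tilde p|_1\le|p|_1\deg p/m.\tag{3.13}$$

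Now multiply the identity
$$1=(1-\nu)\sum_{i=0}^{qh-1}\nu^i+\frac{\nu^{qh}(z^k-\zeta^k)}{1-\zeta^k}+\frac{\nu^{qh}(1-z^k)}{1-\zeta^k}\tag{3.14}$$
by $F_\zeta\sigma^h$, and pair it with $\psi$. By (3.13), applied to $1-\nu$ and to $z^k-\zeta^k$, the first two terms become pairings with $f_m$. The third is a pairing with $f_k$. So (3.12) yields
$$|Z_\zeta(T)|\le\Bigl(3L+\frac{e^{-qh}}{|1-\zeta^k|}\Bigl(\frac{2k}m+1\Bigr)\Bigr)\varepsilon_q.$$
The small divisor is controlled by (2.2) and $h\ge\beta$:
$$L|1-\zeta^k|\ge|1-\omega^k|\ge4\|qk/m\|\ge4e^{-q\beta}\ge4e^{-qh}.\tag{3.15}$$
Moreover, $Z_\zeta(T)-Z_\zeta(T+k)=\langle F_\zeta\sigma^h,f_k\rangle$ has modulus at most $\varepsilon_q$. Thus
$$|Z_\zeta(T')|\le C(k/m)\,\varepsilon_q\qquad(T'=T,\ T+k).\tag{3.16}$$

Each $q$ arises from at most $2L$ roots $\zeta$, and $\sum_q q^{-h}\le2$. The left side of (3.11) is therefore at most $C(k/m)^{2n+1}e^{-h}E$. Taking $C_2$ large enough in terms of $n$ proves (3.11).

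iv) *Conclusion.* Let $E=f_s(t)$, where $t$ is an anchor for $s$.

Suppose that $t$ is a left anchor. Choose $0\le i<g$ with $j-ik\equiv t+s\pmod g$. Since $t+s\le T+k$ and $T+k+W\le j-G$, (3.9) and (3.11) give
$$\psi(0)\ge\psi(t)=E+\psi(t+s)\ge E+\bar\psi(T+k,\,t+s)\ge\bar\psi(T+k,\,j-ik)\ge\psi(j).$$

Suppose that $t$ is a right anchor. Choose $0\le i<g$ with $ik\equiv t\pmod g$. Since $G\le T$ and $T+W\le t$, we get in the same way
$$\psi(0)\ge\bar\psi(T,ik)\ge\bar\psi(T,t)-E\ge\psi(t)-E=\psi(t+s)\ge\psi(j).$$
In both cases $(D_j)_{xy}\ge0$. □

*Proof of Corollaries 4 and 5.* The upper bound in (2.5) follows from (2.3), because $g\le L$ and $m\log(k/m)\le k$. The lower bound follows from (2.4), because
$$k+m\beta\le29k+14m\max\{0,\beta/14-2\}$$
and $29k\le44(k-1)$ for $k\ge3$.

For Corollary 5, note that $\beta+\log(k/m)\le\log k$. If $m$ is a power of an odd prime and $n<m$, then $g\le m/3$. The right side of (2.3) is then at most $(2m/3-1)k+C(n)m\log k$, which is less than $(m-1)(k-1)$ for large $k$. With Proposition 1, this proves i). In ii) we have $g=1$, and Theorems 2 and 3 apply. □

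*Proof of Proposition 6.* If $n=1$, then $S$ contains all positive integers. Let $n\ge2$, so that the integer $\ell$ in the proof of Theorem 2 is even. We show that (3.16) holds without (3.14) and (3.15).

On the space of matrices of the form $P^nXQ^n$, left multiplication by $P$ and right multiplication by $Q$ are commuting invertible maps with real eigenvalues. The $\ell$-th power of their quotient thus has at most $n^2$ eigenvalues $\xi$, counted with multiplicity, and all are positive. It sends $P^tBQ^{j-t}$ to $P^{t+\ell}BQ^{j-t-\ell}$ for $n\le t\le j-n-\ell$. Put
$$p(z)=\prod_\xi\frac{z^\ell-\xi}{\zeta^\ell-\xi}.$$
By the Cayley–Hamilton theorem, $\langle pF_\zeta\sigma^h,\psi\rangle=0$. Since $\operatorname{Re}\zeta^\ell\le0$, each factor of $p$ has norm at most $\sqrt2$. Also $p(\zeta)=1$ and $\deg p\le n^2Lm$.

Applying (3.13) to $1-p$, and then (3.12), gives $|Z_\zeta(T)|\le C\varepsilon_q$, and (3.16) follows as before. We may therefore omit $\beta$ from the definition of $h$. This gives
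$$c(S)\le(2g-1)k+Cm(1+\log(k/m))\le Ck.\qquad\square$$

We remark finally that Theorem 2 has no analogue for the set $\{j:X^j\ge0\}$ of an arbitrary real matrix. Let $m$ be even, and take $X=Y(1,\lambda e^{\mathrm i\theta})$ with $\theta=2\pi/(3m)$ and $\lambda=e^{-2\theta/(m+1)}$. Multiplying $z$ by $\eta$ only permutes the columns of $Y(a,z)$, so (3.1) gives $X^m\ge0$ and $X^{m+1}\ge0$. But the diagonal entries $(1-2\lambda^j)/3$ of $X^j$ are negative for every odd multiple $j$ of $3m/2$ with $j\le m^2/7$. For these sets, the quadratic order of (1.2) is thus attained already with $n=3$.
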